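# On the tolerance of nucleic acid feedback control systems to mismatched rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual-rail reaction networks implement a linear feedback design with two copies of each catalysis and degradation reaction, and in practice the copies have different rates. It is known that matched rates keep the concentrations of a stable design bounded, that stable cascades tolerate any mismatch, and that a large mismatch can destabilise a feedback loop. Here we determine, under mass action kinetics, how far the boundedness guarantee extends. If the only cycles of a signed wiring diagram are disjoint negative loops of two signals, every stable design on it is bounded under every mismatch. On any other wiring, and for every $0<\delta<1$, some stable design has exponentially growing trajectories when at most two pairs of rates are mismatched by $\delta$. We then show that no fixed margin on the linear design restores the guarantee in general, even when combined with local stability of the full network at rest. The examples are a three-signal design that is stable for all matched rates, the standard PI circuit with any prescribed parametric margin, and a ten-signal design whose damping ratios are also arbitrarily close to one. The designs depend on $\delta$ and use widely separated rates.

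## 1 Introduction

Chemical reaction networks (CRNs) can be compiled into DNA strand displacement reactions [1], which makes them a convenient language for molecular controllers. Linear designs are usually translated into CRNs with the dual-rail representation [2]. Each signal is the difference between the concentrations of two species that annihilate each other, and every other reaction is duplicated. The intended input-output (I/O) dynamics are recovered when the duplicates have equal rates.

Paulino, Foo, Kim and Bates [3] examined the nonlinear dynamics hidden by this representation. They proved that a stable design has bounded concentrations if its rates are matched, and that a cascade of degrading species is stable whatever its rates. For feedback, they exhibited a PI circuit that is destabilised by a mismatch of 32%, and recommended testing the linearisation of the complete CRN. A robustness analysis of such circuits is given in [4]. These results leave open which feedback structures are as safe as cascades, and whether the others can be protected by accurate rates and a generous design margin.

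Related work does not settle these questions. All trajectories are bounded when an antithetic controller, which has a single annihilation reaction, regulates a stable positive linear plant [5]. The sign patterns that make a linear system stable for all parameter values are classical [6]. Their nonlinear extension in [7] gives sufficient conditions involving the ratios of reciprocal gains, together with an unstable time-varying example. Stable linearisations are known not to imply global stability, from the counterexamples to Aizerman's conjecture [8], from continuous piecewise linear systems with Hurwitz pieces [9], and most recently from linear-threshold networks [10]. We need more than these examples provide: the wiring is prescribed, the nonlinearity is arbitrarily weak, and the linear margin is arbitrarily large.

Here we prove that every wiring falls into one of two classes. Cascades of single signals and negative two-signal loops tolerate any mismatch (Proposition 1). For every other wiring, no positive level of mismatch is tolerated by all stable designs (Proposition 3). Three signals already allow divergence in a design that is stable for all matched rates and whose only positive equilibrium is locally stable (Proposition 2). The PI circuit of [3] can diverge despite any prescribed margin and a stable resting state (Proposition 4). So can a well damped design in which the loop through the mismatched reactions has arbitrarily small gain at every frequency (Proposition 5).

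The rotated coordinates used below come from [3], and the link between annihilation and piecewise linear functions is well known, e.g. [11]. The proofs use the classical methods of energy balance and singular perturbation [12]. The last example exploits the fact that a perturbation which moves energy between frequencies can do more harm than a linear time-invariant one, cf. [13].

### 1.1 Notation and Preliminaries

The product $\circ$, the absolute value and the minimum act element-wise on vectors. The norm is Euclidean, $\mathbf D\{\mathbf v\}$ is the diagonal matrix with diagonal $\mathbf v$, and $\mathcal H$ is the set of Hurwitz matrices. A map is *homogeneous* if $\mathbf F(\lambda\mathbf p)=\lambda\mathbf F(\mathbf p)$ for $\lambda\ge0$. The positive constants $C$ and $c$ may change from line to line. Throughout, $0<\delta<1$ and
$$g(s)=s+\delta|s| .$$

We use one standard result on singular perturbations [12, Ch. 2]:
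$$\mathbf M_{22}\in\mathcal H,\quad \mathbf M_{11}-\mathbf M_{12}\mathbf M_{22}^{-1}\mathbf M_{21}\in\mathcal H
\quad\Longrightarrow\quad
\begin{bmatrix}\mathbf M_{11}&\mathbf M_{12}\\ \mathbf M_{21}/\tau&\mathbf M_{22}/\tau\end{bmatrix}\in\mathcal H \tag{1}$$
for all small $\tau>0$. The threshold on $\tau$ is uniform over compact sets of matrices satisfying the hypothesis.

## 2 Representation of linear feedback systems with mismatched reactions

**Definition 1.** A *wiring* is a directed graph on $N$ signals, with no self-loops and at most one edge for each ordered pair, in which each edge $i\to j$ has a sign $\sigma_{ji}=\pm1$. The sign of a directed cycle is the product of the signs of its edges. A *circuit* on the wiring has species $X_j^\pm$ and reactions
$$X_i^\pm\xrightarrow{k_{ji}^\pm}X_i^\pm+X_j^\pm\ \ (\sigma_{ji}=1),\qquad X_i^\pm\xrightarrow{k_{ji}^\pm}X_i^\pm+X_j^\mp\ \ (\sigma_{ji}=-1),$$
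$$X_j^\pm\xrightarrow{d_j^\pm}\emptyset,\qquad X_j^++X_j^-\xrightarrow{\eta}\emptyset .$$
The rates $k^\pm_{ji}$ and $\eta$ are positive. The rates $d_j^\pm$ are either both positive or both zero.

With an inflow $\mathbf u(t)\ge0$, which includes any reference signal, mass action kinetics give
$$\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf u-\eta(\mathbf P\mathbf x)\circ\mathbf x, \tag{2}$$
where $\mathbf x=(\mathbf x^+,\mathbf x^-)$, $\mathbf A$ is Metzler, and $\mathbf P$ exchanges the rails. Solutions stay non-negative and lie below those of the linear system with $\eta=0$, so they exist for all $t\ge0$. Replacing $(\mathbf x,\mathbf u)$ by $(\eta\mathbf x,\eta\mathbf u)$ reduces (2) to the case $\eta=1$. We therefore set $\eta=1$, and all results hold for every annihilation rate.

Write each pair of rates as $k^\pm=\bar k\pm\tilde k$. The *mismatch* of a positive pair is $|\tilde k|/\bar k$, and the pair is *matched* if $\tilde k=0$. In the coordinates $\mathbf p=\mathbf x^+-\mathbf x^-$ and $\mathbf q=\mathbf x^++\mathbf x^-$, the unforced dynamics are
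$$\dot{\mathbf p}=\mathbf R_{11}\mathbf p+\mathbf R_{12}\mathbf q,\qquad
\dot{\mathbf q}=\mathbf R_{21}\mathbf p+\mathbf R_{22}\mathbf q-\tfrac12(\mathbf q\circ\mathbf q-\mathbf p\circ\mathbf p). \tag{3}$$
The off-diagonal entries of $\mathbf R_{11},\mathbf R_{12},\mathbf R_{21},\mathbf R_{22}$ are, respectively, $\sigma_{ji}\bar k_{ji},\ \sigma_{ji}\tilde k_{ji},\ \tilde k_{ji},\ \bar k_{ji}$. Their diagonal entries are $-\bar d_j,-\tilde d_j,-\tilde d_j,-\bar d_j$. Thus $\mathbf R_{11}$ is the state matrix of the linear design.

**Definition 2.** The design is *stable* if $\mathbf R_{11}\in\mathcal H$. It has *margin* $M\ge1$ if $\mathbf R_{11}$ remains Hurwitz when its entries are multiplied by arbitrary independent factors in $[1/M,M]$. The circuit has a *stable resting state* if, for $\mathbf u=0$, (2) has a positive equilibrium with a Hurwitz Jacobian.

The last property is the linearisation test of [3].

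**Definition 3.** A circuit is *bounded* if every non-negative solution with bounded inflow is bounded. It *diverges* if, for $\mathbf u=0$, there is a non-empty open set of positive initial conditions from which $\|\mathbf p(t)\|\ge ce^{ct}$ for all $t\ge0$.

## 3 Dynamics of the chemical reaction network at high concentrations

Let $\mathbf m=\min(\mathbf x^+,\mathbf x^-)$, so that $\mathbf q=|\mathbf p|+2\mathbf m$. Since $x_j^+x_j^-\ge m_j^2$, for almost all $t$ we have
$$\dot{\mathbf p}=\mathbf F(\mathbf p)+2\mathbf R_{12}\mathbf m+\mathbf u^+-\mathbf u^-,\qquad
\dot m_j\le C\|\mathbf x\|+\|\mathbf u\|-m_j^2, \tag{4}$$
where
$$\mathbf F(\mathbf p)=\mathbf R_{11}\mathbf p+\mathbf R_{12}|\mathbf p| .$$
We call $\dot{\mathbf p}=\mathbf F(\mathbf p)$ the *piecewise linear dynamics* of the circuit. They determine all its rates, so we use them to specify examples. A term $kp_i$ stands for a matched pair of rates $k$, and a term $kg(p_i)$ stands for the pair $k(1\pm\delta)$.

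### 3.1 Growth of the piecewise linear dynamics carries over to the concentrations

**Definition 4.** Let $\phi_t$ be the flow of a Lipschitz homogeneous vector field. A non-empty compact set $K$ with $0\notin K$ is an *escape set* if for each $\mathbf p\in K$ there are $t>0$ and $\lambda>1$ such that $\phi_t(\mathbf p)/\lambda\in\operatorname{int}K$.

By continuity and compactness, there are then finitely many pairs $(t_i,\lambda_i)$ and a radius $\rho>0$ such that each $\mathbf p\in K$ has an index $i$ with
$$\{\mathbf p':\ \|\mathbf p'-\phi_{t_i}(\mathbf p)/\lambda_i\|\le\rho\}\subset\operatorname{int}K. \tag{5}$$

**Lemma 1.** *If the piecewise linear dynamics have an escape set, then the circuit diverges.*

*Proof.* Let $T=\max t_i$ and $U_R=\{\mathbf x\ge0:\mathbf p\in RK,\ \|\mathbf m\|\le R\}$. Take an unforced solution starting in $U_R$, and use a hat for division by $R$. Since $0\le\mathbf x(t)\le e^{\mathbf At}\mathbf x(0)$, the state $\hat{\mathbf x}$ is bounded on $[0,T]$ independently of $R$. By (4), $\dot{\hat m}_j\le C-R\hat m_j^2$, and comparison gives
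$$\hat m_j(t)\le\min\{C,\ \sqrt{C/R}+1/(Rt)\}.$$
Hence $\hat{\mathbf m}(t_i)\to0$ and $\int_0^T\|\hat{\mathbf m}\|\,dt\to0$ as $R\to\infty$. By (4) and Gronwall's inequality, $\hat{\mathbf p}(t)-\phi_t(\hat{\mathbf p}(0))\to0$ on $[0,T]$. These limits are uniform over $U_R$.

By (5), there is $R_0$ such that, for all $R\ge R_0$, each solution from $U_R$ lies in $U_{\lambda_iR}$ at time $t_i$ for some $i$. The set $\phi_t(K)$ stays away from the origin on $[0,T]$, so after increasing $R_0$ we also have $\|\mathbf p(t)\|\ge cR$ on this interval. Iterating gives exponential growth from every point of $U_{R_0}$, and this set has non-empty interior. ∎

**Remark 1.** We will twice use the following criterion in linear coordinates $(v,y,w)$. Let $h(v,y)$ be continuous, positive definite and homogeneous. Suppose that some $\phi_T$, $T>0$, maps $\{h=1,\ |w|\le\ell\}$ into $\{h>1,\ |w|<\ell\}$. Then, by homogeneity, $K=\{1\le h\le2,\ |w|\le\ell h\}$ is an escape set.

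### 3.2 Escape sets survive the addition of weak reactions and fast signals

**Lemma 2.** *i) An escape set persists under sufficiently small changes of $\mathbf R_{11}$ and $\mathbf R_{12}$.*

*ii) Let $\mathbf G$ and $\boldsymbol\Gamma$ be Lipschitz and homogeneous. If $\dot{\mathbf p}=\mathbf G(\mathbf p,\boldsymbol\Gamma(\mathbf p))$ has an escape set, then for all small $\tau>0$ so does*
$$\dot{\mathbf p}=\mathbf G(\mathbf p,\mathbf z),\qquad\tau\dot{\mathbf z}=\boldsymbol\Gamma(\mathbf p)-\mathbf z .$$

*Proof.* i) This follows from (5) and continuous dependence on parameters.

ii) Take $\ell>\max_K\|\boldsymbol\Gamma\|$ and start in $K'=K\times\{\|\mathbf z\|\le\ell\}$. The error $\mathbf e=\mathbf z-\boldsymbol\Gamma(\mathbf p)$ satisfies, almost everywhere,
$$\|\dot{\mathbf e}+\mathbf e/\tau\|\le C\|\dot{\mathbf p}\|\le C(\|\mathbf p\|+\|\mathbf e\|).$$
Thus $\|\mathbf p\|+\|\mathbf e\|$ is bounded on $[0,\max t_i]$ independently of $\tau$, and consequently $\|\mathbf e(t)\|\le C(e^{-t/\tau}+\tau)$. Gronwall's inequality gives $\mathbf p(t)=\phi_t(\mathbf p(0))+O(\tau)$. At the time $t_i$ given by (5), we have $\mathbf p/\lambda_i\in\operatorname{int}K$ and $\mathbf z/\lambda_i=\boldsymbol\Gamma(\mathbf p/\lambda_i)+O(\tau)$. Hence $K'$ is an escape set. ∎

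## 4 Stability and boundedness under mismatch

**Definition 5.** A wiring is a *loop cascade* if every directed cycle is negative and has length two, and no two cycles share a signal. Equivalently, each strongly connected component is a single signal or a negative two-signal loop.

### 4.1 Loop cascades tolerate any mismatch

**Proposition 1.** *Every circuit with a stable design on a loop cascade is bounded, whatever its mismatch.*

*Proof.* Order the components so that edges between them point forwards. By induction, it suffices to treat one component with a bounded inflow. Its diagonal block of $\mathbf R_{11}$ has negative trace, so at least one of its signals degrades. For a single signal, $\dot x^\pm\le C-d^\pm x^\pm$ gives the result.

For a loop, name the signals so that $v\to y$ is the positive edge. Then (4) reads
$$\dot v=-f_y(y)-d_v(v)+e_1,\qquad\dot y=f_v(v)-d_y(y)+e_2,\qquad |e_i|\le C(1+\|\mathbf m\|).$$
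Each of the four functions vanishes at zero and is linear on either side, with the corresponding pair of rates as its slopes. Let
$$V=\tfrac12vf_v(v)+\tfrac12yf_y(y)+\epsilon vy .$$
This function is $C^1$, and it is positive definite for small $|\epsilon|$. When $e_1=e_2=0$,
$$\dot V=-f_v(v)d_v(v)-f_y(y)d_y(y)+\epsilon\big(vf_v(v)-yf_y(y)-yd_v(v)-vd_y(y)\big).$$
If $v$ degrades, this is at most $-c\|\mathbf p\|^2$ for a small $\epsilon>0$. Otherwise $y$ degrades, and the same holds for a small $\epsilon<0$. Restoring $e_1,e_2$ and using the inequality in (4), we obtain
$$\frac{d}{dt}\big(V+\|\mathbf m\|^2\big)\le-c\|\mathbf p\|^2-c\|\mathbf m\|^3+C(1+\|\mathbf p\|+\|\mathbf m\|)(1+\|\mathbf m\|).$$
The right-hand side is negative outside a compact set, so $\mathbf p$ and $\mathbf m$ are bounded. ∎

**Remark 2.** The last step works on any wiring with $V=\mathbf p^T\mathbf Q\mathbf p$, provided that $\mathbf R_{11}\in\mathcal H$, $\mathbf R_{11}^T\mathbf Q+\mathbf Q\mathbf R_{11}=-\mathbf I$ and $2\|\mathbf Q\mathbf R_{12}\|<1$. Each fixed stable design therefore tolerates some mismatch, and the designs below necessarily depend on $\delta$.

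### 4.2 Two loops sharing a signal can diverge under arbitrarily small mismatch

**Example 1.** For $d,\epsilon>0$, consider the circuit with piecewise linear dynamics
$$\dot v=-g(y)-\epsilon w-\epsilon dv,\qquad\dot y=v,\qquad\dot w=g(v)-dw. \tag{6}$$
It consists of two negative loops that share $v$. With $k^\pm=1\pm\delta$, its mass action kinetics are
$$\begin{aligned}
\dot v^\pm&=k^\mp y^\mp+\epsilon w^\mp-\epsilon dv^\pm-v^+v^-,\\
\dot y^\pm&=v^\pm-y^+y^-,\\
\dot w^\pm&=k^\pm v^\pm-dw^\pm-w^+w^-.
\end{aligned}\tag{7}$$

**Proposition 2.** *For every $\delta\in(0,1)$ there are $d,\epsilon>0$ such that in Example 1:*

*i) the design has margin $M$ for every $M$;*

*ii) there is exactly one non-zero non-negative equilibrium, and it is a stable resting state;*

*iii) the dynamics (6) have an escape set, so the circuit diverges.*

*Proof.* **i)** Any matrix with the sign pattern of $\mathbf R_{11}$ has characteristic polynomial
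$$s^3+(d_v+d_w)s^2+(d_vd_w+K_y+K_w)s+K_yd_w,$$
where $d_v,d_w>0$ are the degradation rates and $K_y,K_w>0$ are the products of the rates around the two loops. The Routh–Hurwitz conditions always hold.

**ii)** We prove this for any fixed $d$ and all small $\epsilon$. At an equilibrium, $v^+=v^-=y^+y^-=:a$. If $a=0$, the first line of (7) forces all concentrations to vanish. If $a>0$, put $w^\pm=a\omega^\pm$. The last line of (7) becomes
$$\omega^+=\omega^-+2\delta/d,\qquad k^-=d\omega^-+a\omega^-(\omega^-+2\delta/d).$$
This determines $\omega^\pm\in(0,2/d)$ as continuous decreasing functions of $a$. The first line gives $k^\pm y^\pm=a(a+\epsilon d-\epsilon\omega^\pm)$. The remaining condition $y^+y^-=a$ is
$$a\,(a+\epsilon d-\epsilon\omega^+)(a+\epsilon d-\epsilon\omega^-)=1-\delta^2 .$$
The values of $a>0$ for which both brackets are positive form a half-line, on which the left side increases from $0$ to $\infty$. So the equilibrium exists, is positive and is unique. As $\epsilon\to0$ it converges to the equilibrium for $\epsilon=0$, where $a^3=1-\delta^2$. It suffices to show that the Jacobian is Hurwitz there.

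For $\epsilon=0$ the Jacobian is block triangular. The block of $w^\pm$ has eigenvalues $-d$ and $-d-w^+-w^-$. For the other block, the equilibrium values in (3) are $v^*=0$, $q_v^*=2a$, $q_y^*=2/a$ and $y^*=-\delta q_y^*$. In deviation variables, with $z=q_y+\delta y$, the linearisation is
$$\dot v=-(1-\delta^2)y-\delta z,\qquad\dot y=v,\qquad\dot z=\delta v+q_v-\tfrac2az,\qquad\dot q_v=z-2aq_v .$$
The function $\frac12\big(v^2+(1-\delta^2)y^2+z^2+q_v^2\big)$ has derivative $-\frac2az^2+2zq_v-2aq_v^2$, which is negative definite in $(z,q_v)$. If $z$ and $q_v$ vanish identically, then so does $v$, because $\delta>0$, and hence so does $y$. By LaSalle's principle the block is Hurwitz.

**iii)** The energy $H=\frac12v^2+\frac12yg(y)$ satisfies
$$\dot H=-\epsilon(vw+dv^2) \tag{8}$$
along (6). Put $h=\sqrt{2H}$ and $\alpha_\pm=(1\pm\delta)^{-1/2}$. For $\epsilon=0$, the level set $h=1$ is a periodic orbit of $(v,y)$. Along it, $y$ consists of a half sine wave of height $\alpha_+$ and duration $\pi\alpha_+$, followed by one of height $-\alpha_-$ and duration $\pi\alpha_-$. The period is $T_0=\pi(\alpha_++\alpha_-)$, and the time integrals over a period are
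$$\oint|v|=2(\alpha_++\alpha_-),\qquad\oint y=2(\alpha_+^2-\alpha_-^2),\qquad\oint y|v|=\alpha_+^2-\alpha_-^2,\qquad \oint v=\oint yv=0 .$$

Let $w_d$ be the periodic solution of $\dot w=g(v)-dw$ along this orbit. Since $|g(v)|\le2$, we have $|dw_d|\le2$ and $|\dot w_d|\le4$. Thus $dw_d$ varies by at most $4dT_0$. Its mean equals that of $g(v)$, namely $2\delta/\pi$, so $dw_d\to2\delta/\pi$ uniformly as $d\to0$. Integrating by parts,
$$J:=-\oint(vw_d+dv^2)=\oint y\,\big(g(v)-dw_d\big)-d\oint v^2\ \xrightarrow[d\to0]{}\ \frac{2\delta^2}{1-\delta^2}\Big(\frac4\pi-1\Big)>0. \tag{9}$$

Fix $d$ with $J>0$, and let $\ell=3/d$. For $\epsilon=0$, any solution starting in $\{h=1,\ |w|\le\ell\}$ satisfies $|w-w_d|\le(5/d)e^{-dt}$, with $w_d$ taken at the corresponding phase. Choose an integer $n$ so large that, for $T=nT_0$, all these solutions satisfy
$$-\int_0^T(vw+dv^2)\,dt\ge nJ-5/d^2\ge1,\qquad|w(T)|\le\frac{5}{2d}.$$
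By continuous dependence, for all small $\epsilon>0$ the integral expression remains positive and $|w(T)|<\ell$, uniformly over this compact set of initial conditions. Then (8) gives $h(T)>1$, and Remark 1 and Lemma 1 apply. ∎

**Remark 3.** Three is the least number of signals for which i) is compatible with divergence. With fewer signals, i) excludes a positive cycle and Proposition 1 applies. Note also that $(v,y,w)=(3/2,0,0)$ is interior to the escape set. By the proof of Lemma 1, adding a sufficiently large amount of $V^+$ to the resting circuit triggers the divergence.

### 4.3 No other wiring has a uniform tolerance

**Proposition 3.** *Suppose that a wiring is not a loop cascade, and let $\delta\in(0,1)$. Then it carries a divergent circuit with a stable design, in which every species degrades, at most two pairs of rates have mismatch $\delta$, and all other pairs are matched.*

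*Proof.* The wiring contains a positive cycle, a negative cycle of length at least three, or two negative two-signal loops sharing a signal. We first give a stable design with an escape set for the smallest instance of each case.

**a) A positive loop of two signals.** Take
$$\dot p_1=kg(p_2)-p_1,\qquad\dot p_2=p_1-p_2,\qquad(1+\delta)^{-1}<k<1 .$$
The eigenvalues of $\mathbf R_{11}$ are $-1\pm\sqrt k<0$. The positive quadrant is invariant, and there the dynamics are linear with Perron eigenvalue $-1+\sqrt{k(1+\delta)}>0$. All positive solutions grow and converge in direction to the Perron vector. A small closed ball around that vector is an escape set.

**b) A negative loop of three signals.** Take
$$\dot v=-z-\epsilon v,\qquad\dot y=v,\qquad\epsilon\dot z=g(y)-g(z).$$
The eigenvalues of $\mathbf R_{11}$ are the roots of $\epsilon s^3+(1+\epsilon^2)s^2+\epsilon s+1$, so the design is stable for every $\epsilon>0$. With $w=(y-z)/\epsilon$,
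$$\dot v=-y+\epsilon(w-v),\qquad\dot y=v,\qquad\epsilon\dot w=v-\chi(t)w,$$
where $\chi\in[1-\delta,1+\delta]$ is the slope of the chord of $g$ between $z$ and $y$.

Let $h=(v^2+y^2)^{1/2}$ and $\ell=3/(1-\delta)$, and start in $\{h=1,\ |w|\le\ell\}$. As long as $h\le2$,
$$|w(t)|\le\frac{2+e^{-(1-\delta)t/\epsilon}}{1-\delta}.$$
For small $\epsilon$, it follows that $(v,y)$ stays within $O(\epsilon)$ of a unit harmonic oscillation on $[0,2\pi]$, and that $|w(2\pi)|<\ell$.

Now let $\epsilon\to0$ along any sequence with convergent initial conditions. Away from the zeros of the limiting $y$, the signals $y$ and $z$ eventually have the same sign, so $\chi=g'(y)$. Hence $w\to v/g'(y)$ except at finitely many times. By dominated convergence,
$$\frac{h(2\pi)^2-1}{2\epsilon}=\int_0^{2\pi}v(w-v)\,dt\ \longrightarrow\ \frac\pi2\Big(\frac1{1+\delta}+\frac1{1-\delta}\Big)-\pi=\frac{\pi\delta^2}{1-\delta^2}>0 .$$
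By compactness, $h(2\pi)>1$ for all these initial conditions once $\epsilon$ is small, and Remark 1 applies.

**c) Two negative loops sharing a signal.** This is Proposition 2.

It remains to embed these circuits in the given wiring. To lengthen the cycle in a) or b), replace a matched positive edge $i\to j$ by a path through a new signal $p'$. Let $\tau\dot p'=p_i-p'$, and let $p'$ drive $j$ at the original rate. For small $\tau$, stability is preserved by (1), and an escape set exists by Lemma 2 ii). Repeat until the cycle has the required length.

Exchanging the names of $X_j^+$ and $X_j^-$ reverses the signs of all edges at $j$. It preserves mismatch, stability and the existence of an escape set. Such exchanges produce any assignment of signs to the cycle, or to the two loops in c), that has the same cycle signs.

Next, add the remaining signals as isolated degrading signals, using Lemma 2 ii) with $\boldsymbol\Gamma=0$. Finally, add the remaining edges and any missing degradation reactions with small matched rates. The design remains stable, and Lemma 2 i) and Lemma 1 show that the circuit diverges. ∎

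## 5 Analysis of the PI feedback control system

**Example 2.** The PI circuit studied in [3] has the I/O dynamics
$$\begin{aligned}
\dot p_1&=\gamma_1r-\gamma_2p_5-\gamma_3p_1,&\dot p_2&=\gamma_4p_1-\gamma_5p_2,&\dot p_3&=k_0p_1,\\
\dot p_4&=\gamma_6p_2+\gamma_7p_3-\gamma_8p_4,&\dot p_5&=k_1p_4-k_2p_5 .
\end{aligned}$$
The five signals are the error, the proportional term, the integral term, their sum and the plant output.

**Remark 4.** A robustness analysis of the linear design would have rejected the uncertainty set used in [3]. In the asymmetrical case of Table 1 of its arXiv version, assign the values $k_2^-$, $\gamma_4^-$ and $\gamma_7^+$ to both rails. In units of $10^{-3}\,\mathrm s^{-1}$, the resulting matched design has characteristic polynomial
$$s^5+8.85s^4+20.39s^3+10.17s^2+44.16s+0.23$$
to two decimals. The fourth entry in the first column of its Routh array is about $-10$, so it is unstable. The next result shows that such an analysis is nevertheless insufficient.

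**Proposition 4.** *For every $\delta\in(0,1)$ and $M\ge1$, Example 2 has a parameterisation that has margin $M$, has a stable resting state, and diverges. The pairs $\gamma_4^\pm$ and $\gamma_7^\pm$ have mismatch $\delta$, and all others are matched.*

*Proof.* Take $d$ and $\epsilon$ from Proposition 2 and set
$$\gamma_1=\gamma_2=\gamma_3=\gamma_8=\frac1\tau,\quad\gamma_4^\pm=1\pm\delta,\quad\gamma_5=d,\quad\gamma_6=\frac\epsilon\tau,\quad\gamma_7^\pm=\frac{1\pm\delta}\tau,$$
with $k_0=k_1=1$ and $k_2=\epsilon d$. Write $v^\pm=x_5^\mp$, $y^\pm=x_3^\pm$ and $w^\pm=x_2^\pm$. The piecewise linear dynamics are
$$\dot v=-p_4-\epsilon dv,\quad\dot y=p_1,\quad\dot w=g(p_1)-dw,\qquad\tau\dot p_1=v-p_1,\quad\tau\dot p_4=g(y)+\epsilon w-p_4 .$$
They reduce to (6) at $\tau=0$, so the circuit diverges for small $\tau$ by Lemmas 1 and 2.

Multiply the entries of $\mathbf R_{11}$ by factors in $[1/M,M]$. The fast block is diagonal and negative. The reduced matrix has the sign pattern of Example 1, so it is Hurwitz. The factors range over a compact set, and (1) gives margin $M$ for small $\tau$.

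Finally, multiply the mass action equations of $x_1^\pm$ and $x_4^\pm$ by $\tau$. At $\tau=0$ they give $x_1^\pm=v^\pm$ and $x_4^\pm=(1\pm\delta)y^\pm+\epsilon w^\pm$, and the other equations become (7). At the positive equilibrium, the fast block of the Jacobian is $-\mathbf I$, and its Schur complement is the Hurwitz Jacobian of (7). By the implicit function theorem a positive equilibrium persists for small $\tau$, and by (1) its Jacobian is Hurwitz. ∎

## 6 Divergence of a well damped design with small loop gain

The designs in Propositions 2 and 4 have a lightly damped pair of poles. Excluding such poles does not help, because there is a second mechanism. A mismatched reaction puts a corner into a slow signal whenever the signal crosses zero. A fast band-pass filter turns the corner into a burst of zero mean. A second mismatched reaction rectifies the burst, which then acts on the slow dynamics as an impulse.

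**Example 3.** Consider four slow signals $\boldsymbol\xi=(\xi_1,\xi_2,\xi_3,y)$ and three fast negative loops $(a_i,b_i)$, with
$$\begin{aligned}
&\dot\xi_1=\kappa\tau^{-2}g(a_3)-\xi_1,\qquad\dot\xi_2=\xi_1-\xi_2,\qquad\dot\xi_3=\xi_2-\xi_3,\qquad\dot y=\xi_2-\xi_3-y,\\
&\tau\dot a_i=a_{i-1}-\beta a_i-b_i,\qquad\tau\dot b_i=a_i\qquad(i=1,2,3),
\end{aligned}\tag{10}$$
where $a_0$ stands for $g(y)$. Only the edges $y\to a_1$ and $a_3\to\xi_1$ are mismatched. Breaking the linear design at either edge gives the same loop transfer function $L(s)$.

**Proposition 5.** *Let $\delta\in(0,1)$, $M\ge1$ and $\theta\in(0,\pi/2)$. The wiring of Example 3 carries a circuit, with two pairs of mismatch $\delta$ and all others matched, such that:*

*i) whenever the entries of $\mathbf R_{11}$ are multiplied by factors in $[1/M,M]$, all eigenvalues lie in the sector $\mathcal S=\{s\ne0:|\arg(-s)|<\theta\}$, and $|L|<1/M$ on the imaginary axis;*

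*ii) the circuit diverges;*

*iii) the circuit has a stable resting state.*

*Proof.* Set $\beta=2M^2$. We choose $\kappa$ large and then $\tau$ small. Part iii) needs a further rescaling of the signals, which preserves i) and ii) and is given in the Appendix.

**i)** After the entries are perturbed, each fast loop has transfer function $c_i\tau s/(\tau^2s^2+\beta_i\tau s+k_i)$, with $\beta_i\ge2M$ and $0<k_i\le M^2$. Its poles are therefore real and negative, and
$$L(s)=\kappa\tau\,\frac{s^3(n_1s+n_0)}{\prod_{j=1}^4(s+d_j)\,\prod_{j=1}^6(\tau s+r_j)} .$$
Here $n_0,n_1$ are bounded, and $d_j,r_j$ lie in a compact subset of $(0,\infty)$, with bounds depending only on $M$. For $s\notin\mathcal S$ and $r>0$ we have $|s+r|\ge\max(|s|,r)\sin\theta$. Hence $|L(s)|\le C\kappa\tau<1/M$ outside $\mathcal S$ when $\tau$ is small. The closed-loop characteristic polynomial is the open-loop one multiplied by $1-L(s)$, so all its roots lie in $\mathcal S$.

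**ii)** Let $z=g(y)$, collect the fast signals in $\boldsymbol\zeta$, and write (10) as
$$\dot{\boldsymbol\xi}=\mathbf A_0\boldsymbol\xi+\kappa\tau^{-2}g(\mathbf c^T\boldsymbol\zeta)\,\mathbf e_1,\qquad\tau\dot{\boldsymbol\zeta}=\mathbf E\boldsymbol\zeta+\mathbf fz,$$
where $\mathbf e_1$ is the first unit vector. We have $\mathbf E\in\mathcal H$ and $\mathbf c^T(s\mathbf I-\mathbf E)^{-1}\mathbf f=s^3/(s^2+\beta s+1)^3$. Expanding at $s=0$ gives $\mathbf c^T\mathbf E^{-j}\mathbf f=0$ for $j=1,2,3$.

Let $\psi(t)=\mathbf c^Te^{\mathbf Et}\mathbf E^{-2}\mathbf f$. Then $\int_0^\infty\psi=-\mathbf c^T\mathbf E^{-3}\mathbf f=0$. Also $\psi\not\equiv0$, since $\ddot\psi$ is the impulse response of the filter. Therefore
$$\mu:=2\kappa\delta\int_0^\infty g(\psi)\,dt=2\kappa\delta^2\int_0^\infty|\psi|\,dt$$
is positive and proportional to $\kappa$.

*Step 1: an impulsive system.* Let $\boldsymbol\xi$ follow $\dot{\boldsymbol\xi}=\mathbf A_0\boldsymbol\xi$, except that $\xi_1$ jumps by $\mu|\dot y|$ at each zero of $y$. The jump changes neither $y$ nor $\dot y$. The free response from a state $(\xi_1,\xi_2,\xi_3,y_0)$ satisfies
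$$e^ty(t)=y_0+(\xi_2-\xi_3)t+(\xi_1-\xi_2)\frac{t^2}2-\xi_1\frac{t^3}6. \tag{11}$$
From $\mathbf e_1$, it is positive on $(0,3)$ and has a simple zero at $t=3$. Let $B$ be a small closed ball around $\boldsymbol\xi^\circ=e^{\mathbf A_0}\mathbf e_1$. Then $y>0$ on $B$, and each solution from $B$ has its first zero at some $t_1\in(1,3)$. The slope there is $-\nu$, with $\nu$ in a compact subset of $(0,\infty)$.

Let $\mu\to\infty$; the following estimates are uniform on $B$. After the first jump, (11) gives
$$e^ty(t_1+t)=-\nu t+\big(\mu\nu+O(1)\big)\frac{t^2}2-\big(\mu\nu+O(1)\big)\frac{t^3}6 .$$
The next zero is therefore at $t_2=t_1+(2+o(1))/\mu$, with slope $\nu+o(1)$. After the second jump, $\boldsymbol\xi=\lambda(\mathbf e_1+o(1))$ with $\lambda=2\mu\nu$. In (11), the constant term now vanishes and the linear coefficient is positive. The other two terms are $\lambda(1+o(1))t^2/2$ and $-\lambda(1+o(1))t^3/6$. Hence $y>0$ on $(t_2,t_2+1]$, and
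$$\boldsymbol\xi(t_2+1)/\lambda=\boldsymbol\xi^\circ+o(1).$$
Fix $\kappa$ so large that, for every initial state in $B$, we have $\lambda>1$ and this point lies in the concentric ball of half the radius.

*Step 2: the dynamics (10) follow the impulsive system.* Constants may now depend on $\kappa$, but not on $\tau$. Along (10), $y$, $\dot y$ and $\ddot y$ are fixed linear functions of $\boldsymbol\xi$. Where $y\ne0$, define
$$\boldsymbol\omega=\tau^{-1}(\boldsymbol\zeta+\mathbf E^{-1}\mathbf fz)+\mathbf E^{-2}\mathbf f\dot z+\tau\mathbf E^{-3}\mathbf f\ddot z .$$
On each of the half-spaces $y>0$ and $y<0$, the pair $(\boldsymbol\xi,\boldsymbol\omega)$ is a linear system of coordinates, and $\mathbf c^T\boldsymbol\zeta=\tau\mathbf c^T\boldsymbol\omega$. Differentiation gives $\tau\dot{\boldsymbol\omega}=\mathbf E\boldsymbol\omega+\tau^2\mathbf E^{-3}\mathbf f\,z^{(3)}$, where $|z^{(3)}|\le C(\|\boldsymbol\xi\|+\|\boldsymbol\omega\|/\tau)$. Hence
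$$\dot{\boldsymbol\xi}=\mathbf A_0\boldsymbol\xi+\frac\kappa\tau g(\mathbf c^T\boldsymbol\omega)\,\mathbf e_1,\qquad\tau\dot{\boldsymbol\omega}=\mathbf E\boldsymbol\omega+O\big(\tau\|\boldsymbol\omega\|+\tau^2\|\boldsymbol\xi\|\big). \tag{12}$$
At a simple zero of $y$, crossed in either direction, $\dot z$ jumps by $2\delta|\dot y|$. Thus $\boldsymbol\omega$ jumps by
$$2\delta|\dot y|\,\mathbf E^{-2}\mathbf f+O(\tau\|\boldsymbol\xi\|). \tag{13}$$

Consider an interval of bounded length, starting at $t_0$, with no zero of $y$ in its interior. Suppose that $\boldsymbol\xi(t_0)$ and $\boldsymbol\omega_0=\boldsymbol\omega(t_0+)$ are $O(1)$, and put $\sigma=(t-t_0)/\tau$. A quadratic Lyapunov function for $\mathbf E$ gives $\|\boldsymbol\omega\|\le C(e^{-c\sigma}+\tau^2\sup\|\boldsymbol\xi\|)$. The first equation of (12) then gives $\sup\|\boldsymbol\xi\|\le C(1+\tau\sup\|\boldsymbol\xi\|)$, so $\boldsymbol\xi=O(1)$. By variation of constants,
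$$\begin{aligned}
\boldsymbol\omega(t)&=e^{\mathbf E\sigma}\boldsymbol\omega_0+O(\tau e^{-c\sigma}+\tau^2),\\
\boldsymbol\xi(t)&=e^{\mathbf A_0(t-t_0)}\big[\boldsymbol\xi(t_0)+I(\sigma)\mathbf e_1\big]+O(\tau),\qquad I(\sigma)=\kappa\int_0^\sigma g(\mathbf c^Te^{\mathbf Es}\boldsymbol\omega_0)\,ds .
\end{aligned}\tag{14}$$

If $\boldsymbol\omega_0=O(\tau)$, then $I=O(\tau)$ and $\boldsymbol\xi$ follows the free response. If $t_0$ is a simple zero reached with $\boldsymbol\omega=O(\tau)$, then (13) gives
$$I(\sigma)=\mu|\dot y(t_0)|+O(e^{-c\sigma}+\tau).$$
The values of $y$ and $\dot y$ at the state $e^{\mathbf A_0(t-t_0)}\mathbf e_1$ are $O(t-t_0)$, and $(t-t_0)e^{-c\sigma}=O(\tau)$. So throughout the interval, including its initial layer, $y$ and $\dot y$ are within $O(\tau)$ of the free response that follows an exact jump.

Now start in $K=\{\boldsymbol\xi\in B,\ \|\boldsymbol\omega\|\le\tau\}$ and apply these estimates to three successive intervals. The two zeros in Step 1 are simple and separated, uniformly on $B$. Since both $y$ and $\dot y$ are approximated uniformly, the solution of (10) has exactly two zeros in $[0,t_2+1]$. They are simple and lie within $O(\tau)$ of $t_1$ and $t_2$. By (14), each is reached with $\boldsymbol\omega=O(\tau^2)$ and with $\boldsymbol\xi$ within $O(\tau)$ of its value in Step 1. The same bounds hold at time $t_2+1$. For small $\tau$, the state at that time divided by $\lambda$ lies in $\operatorname{int}K$. Thus $K$ is an escape set, and Lemma 1 applies. ∎

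## 7 Conclusions

The boundedness of stable cascades under mismatch extends to loop cascades and to no other wiring. Restricting the mismatch to any fixed positive level does not enlarge this class. Table 1 summarises the outcome.

| Rates | Loop cascade | Any other wiring |
|---|---|---|
| Matched | Bounded [3] | Bounded [3] |
| Mismatch at most $\delta$, for any fixed $\delta\in(0,1)$ | Bounded | Some circuit diverges |

*Table 1. Behaviour of circuits with a stable design.*

For the wirings of Examples 1–3, no parametric margin removes the divergence, even when the linearisation of the complete CRN at rest is stable. For Example 3, requiring good damping and a small gain around the mismatched loop does not remove it either. A certificate of boundedness must use further information, such as the Lyapunov bound in Remark 2.

These results concern mass action kinetics with unlimited fuel. In a physical implementation, growth would end when the fuel is depleted. The examples use widely separated rates and sufficiently large initial concentrations, and we have not optimised either. It remains open exactly which wirings can be protected by a sufficiently large margin.

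## Appendix A. Example 3 has a stable resting state after rescaling

We prove Proposition 5 iii), with $\beta$, $\kappa$ and $\tau$ fixed as above.

Suppose that each signal $j$ is given its own annihilation rate $\eta_j$. The variables $\eta_jx_j^\pm$ then describe a circuit as in Definition 1, with $\eta=1$ and catalysis rates $k_{ji}^\pm\eta_j/\eta_i$. This positive diagonal similarity preserves the wiring, the mismatch, property i) and the existence of an escape set. We may therefore choose the $\eta_j$ freely. Take $\eta_j=\Lambda$ for $y$, $a_3$ and $b_3$, take $\eta_j=1$ otherwise, and let $\Lambda\to\infty$.

*Existence.* The equations $\dot{\mathbf p}=0$ are equivalent to
$$a_1=a_2=a_3=b_2=b_3=y=0,\qquad b_1=\delta q_y,\qquad\xi_1=\xi_2=\xi_3=\delta\kappa\tau^{-2}q_{a_3}.$$
The sources $y$ and $a_3$ of the mismatched edges vanish, so $\dot{\mathbf q}=0$ becomes
$$\tfrac12\eta_j(q_j^2-p_j^2)+\bar d_jq_j=\sum_i\bar k_{ji}q_i. \tag{A.1}$$

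We solve these equations around the loop, starting from a trial value $q_0\in[0,1]$ of $q_y$. For the $i$th fast loop, with annihilation rate $\eta_i$, they read
$$q_{b_i}=\Big(b_i^2+\frac{2q_{a_i}}{\tau\eta_i}\Big)^{1/2},\qquad\frac{\tau\eta_i}2q_{a_i}+\beta=\frac{q_{b_i}+q_{a_{i-1}}}{q_{a_i}}, \tag{A.2}$$
where $q_{a_0}=q_0$ and $b_1=\delta q_0$. After substituting the first equation into the second, the left side increases with $q_{a_i}$ and the right side decreases from $\infty$ to $0$. So there is a unique positive solution, and it is continuous in $q_0$. For $i=1,2$ it does not depend on $\Lambda$ and stays in a compact subset of $(0,\infty)^2$.

Write $\asymp$ for equality up to positive factors that are bounded above and below uniformly in $q_0$ and large $\Lambda$. For $i=3$, (A.2) gives $q_{a_3}\asymp\Lambda^{-1/2}$ and $q_{b_3}\asymp\Lambda^{-3/4}$. Next, (A.1) successively determines $q_{\xi_1},q_{\xi_2},q_{\xi_3}$ in the interval $(\xi_1,\xi_1/\delta)$, so these are $\asymp\Lambda^{-1/2}$. Finally, $\frac12\Lambda q_y^2+q_y=q_{\xi_2}+q_{\xi_3}$ gives $q_y\asymp\Lambda^{-3/4}$.

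For large $\Lambda$, the continuous map $q_0\mapsto q_y$ sends $[0,1]$ into $(0,1)$, and so it has a fixed point. This gives an equilibrium with $q_j>|p_j|$ for all $j$, that is, with positive concentrations.

*Stability.* The Jacobian in the coordinates $(\mathbf p,\mathbf q)$ is
$$\begin{bmatrix}\mathbf R_{11}&\mathbf R_{12}\\ \mathbf R_{21}+\mathbf D\{\boldsymbol\eta\circ\mathbf p^*\}&\mathbf R_{22}-\mathbf D\{\boldsymbol\eta\circ\mathbf q^*\}\end{bmatrix}.$$
As $\Lambda\to\infty$, the diagonal entries belonging to $q_y$, $q_{a_3}$ and $q_{b_3}$ tend to $-\infty$. All other entries converge, because $q_y\to0$ and $p_j^*=0$ wherever $\eta_j=\Lambda$.

Delete these three rows and columns. This removes both non-zero columns of $\mathbf R_{12}$, so the limit of the remaining matrix is block triangular. Its diagonal blocks are $\mathbf R_{11}$, three scalars $-1$, and
$$\begin{bmatrix}-\beta/\tau-q_{a_i}&1/\tau\\1/\tau&-q_{b_i}\end{bmatrix},\qquad i=1,2.$$
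The last two blocks have negative trace. Their determinants are positive, since (A.2) gives
$$(\beta/\tau+q_{a_i})\,q_{b_i}>\frac{q_{b_i}^2}{\tau q_{a_i}}\ge\frac2{\tau^2}.$$
The limit is therefore Hurwitz. Let $\mathbf Q$ be a strict Lyapunov matrix for it, and extend $\mathbf Q$ by the identity on the three deleted coordinates. In the resulting Lyapunov inequality for the full Jacobian, one diagonal block converges to a negative definite matrix, the off-diagonal blocks stay bounded, and the eigenvalues of the other diagonal block tend to $-\infty$. By the Schur complement, the inequality holds for large $\Lambda$, so the Jacobian is Hurwitz. ∎
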